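# One Sample Instead of Five: Tight Complexity of Fully Single Loop Bilevel Optimization under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how sampling noise passes through a fully single loop bilevel algorithm. Such an algorithm carries its hyper-gradient history in either a matrix or a vector. When the inner problem interpolates, the matrix recursion converges geometrically, while the vector recursion keeps fluctuating. We determine what the cheaper state costs. If the stochastic derivatives use independent samples, finding an $\epsilon$-stationary point takes $\Theta(\epsilon^{-4})$ oracle calls, even under exact interpolation. If they share one sample, the fluctuations telescope, and the complexity is $\Theta(\epsilon^{-2}\log(1/\epsilon)+\sigma_*^2\epsilon^{-4})$. Here $\sigma_*$ measures only the noise along the set of inner solutions. A fully single loop algorithm storing five vectors attains this rate. The lower bounds hold for all randomized algorithms that evaluate each sample once. In particular, the logarithm cannot be removed, although a matrix state needs only $O(\epsilon^{-2})$ samples on the same hard problems.

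## 1 Introduction

In bilevel optimization, an outer objective is evaluated at the solution of an inner problem. Its gradient, the hyper-gradient, contains the inverse of the inner Hessian. Li, Gu and Huang (2022) placed the usual approximations of this gradient in one formula with two modes. Their *backward mode* is a recursion on a matrix, and their *forward mode* is a recursion on a vector $v_k$. Their fully single loop algorithm, FSLA, uses the vector because it needs less storage. Each iteration draws five samples, one for each derivative involved.

Once the derivatives are sampled, the modes differ in more than storage. Suppose that the inner problem *interpolates*: for every outer state, all sampled inner losses have a common minimizer. An example is a consistent system of equations whose equations are sampled one at a time. All sampled matrix updates then have a common fixed point. The sampled vector updates generally do not. This leads to our question:

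> Can a fully single loop with a vector state benefit from interpolation, and what exactly does it lose against the matrix?

The answer depends on whether the five samples coincide. If they do, the error of each hyper-gradient estimate is a linear image of the increment of $v_k$. These errors cancel over time, so $v_k$ only has to stay bounded. With independent samples, no algorithm can recover this cancellation.

We call a random point $\hat\lambda$ $\epsilon$-stationary if $\mathbb E\|\nabla f(\hat\lambda)\|\le\epsilon$. In this convention the guarantee for FSLA is $\tilde O(\epsilon^{-4})$. Our contributions are:

1. We give a fully single loop algorithm with one sample per iteration and complexity $O(\epsilon^{-2}\log(1/\epsilon)+\sigma_*^2\epsilon^{-4})$. The parameter $\sigma_*$ vanishes under interpolation with an exact outer function. A variant with constant coefficients loses one more logarithm in the first term.
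2. We prove a matching lower bound. The logarithm is necessary even when the outer function is linear and known, and the inner problem is quadratic in the inner variable and well conditioned.
3. We prove that independent samples require $\Omega(\epsilon^{-4})$ calls even when $\sigma_*=0$.

**Organization:** Section 2 reviews earlier work. Section 3 derives the cancellation identity, Section 4 gives the algorithm, and Section 5 states the bounds. Section 6 works out an example, and Section 7 concludes. The remaining proofs are in the appendices.

**Notations:** $\nabla$ is a total derivative and $\partial$ a partial one. Derivatives in $\lambda$ have one row per coordinate of $\lambda$. Norms are Euclidean or spectral, and logarithms are natural. For a random sequence and a horizon $K$, we write $|x|_p=(K^{-1}\sum_{k<K}\mathbb E\|x_k\|^p)^{1/p}$.

## 2 Related Works

Early stochastic methods estimate the inverse Hessian by a Neumann series of logarithmic length (Ghadimi and Wang 2018; Ji, Yang and Liang 2021). Warm starting the linear system gives $O(\epsilon^{-4})$ without a logarithm (Arbel and Mairal 2022; Dagréou et al. 2022; Chen, Xiao and Balasubramanian 2024). The SOBA method of Dagréou et al. already uses one index for its two second-order products, but its bound does not exploit their correlation. Evaluating each sample at two points gives $\tilde O(\epsilon^{-3})$ (Khanduri et al. 2021; Yang, Ji and Liang 2021). For fixed regularity constants, our rate improves on $\epsilon^{-4}$ when $\sigma_*=o(1)$, and on $\epsilon^{-3}$ when $\sigma_*=o(\sqrt\epsilon)$.

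Interpolation is known to speed up single-level SGD (Ma, Bassily and Belkin 2018). The closest work to ours is by Iutzeler, Pauwels and Vaiter (2024). For a fixed outer state and strongly convex samples, they show that the Jacobian of SGD converges geometrically under interpolation. Our two inner noise conditions are theirs, in spectral norm. Their result concerns the matrix recursion, and it already suggests an $\tilde O(\epsilon^{-2})$ double loop that differentiates through SGD. They do not treat the vector recursion, a moving outer state, or lower bounds.

Recent stochastic bilevel lower bounds concern the condition number (Chen, Ji and Zhang 2026) or first-order oracles (Pan and Yang 2026), under a bound on the raw variance. We know of no earlier lower bound under interpolation, or separation between shared and independent samples.

We borrow several tools. Telescoping errors underlie iterate averaging (Polyak and Juditsky 1992) and error feedback (Karimireddy et al. 2019). Our higher-order recursion adapts sigma–delta modulation (Daubechies and DeVore 2003; Güntürk 2003). The normalized outer step follows Cutkosky and Mehta (2020). Our hard function builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023), with a shield in the spirit of Bubeck et al. (2019). We use Gaussian conditioning as in Bayati and Montanari (2011). Geometric growth of the overlap with a hidden vector also drives the lower bound of Simchowitz, El Alaoui and Recht (2018).

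## 3 A General Formulation of Hyper-Gradient Noise

Let $F=\mathbb EF_\xi$ and $G=\mathbb EG_\xi$, and consider

$$\min_{\lambda\in\mathbb R^m} f(\lambda):=F(\lambda,\omega^*(\lambda)),\qquad \omega^*(\lambda)=\arg\min_{\omega\in\mathbb R^n}G(\lambda,\omega).$$

The regularity assumptions are stated in Section 5. Write $H_\xi=\partial_{\omega^2}G_\xi$ and $B_\xi=\partial_{\omega\lambda}G_\xi\in\mathbb R^{m\times n}$. By the implicit function theorem, $\nabla\omega^*=-A$, where $A(\lambda)=(\mathbb EB_\xi)(\mathbb EH_\xi)^{-1}$ is evaluated at $(\lambda,\omega^*(\lambda))$. The sampled versions of the two modes are

$$\hat A_{k+1}=\hat A_k+\beta(B_{\xi_k}-\hat A_kH_{\xi_k}),\qquad v_{k+1}=v_k+\beta(\partial_\omega F_{\xi_k}-H_{\xi_k}v_k).\tag{1}$$

We restrict each sample to the set of inner solutions by setting

$$f_\xi(\lambda)=F_\xi(\lambda,\omega^*(\lambda)),\qquad \rho_\xi(\lambda)=\partial_\omega G_\xi(\lambda,\omega^*(\lambda)).$$

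Interpolation means that $\rho_\xi\equiv0$.

**Lemma 1.** *Fix a sample $\xi$, a scalar $w$ and any vector $v$. At $(\lambda,\omega^*(\lambda))$, let $g=w\,\partial_\lambda F_\xi-B_\xi v$ and $e=w\,\partial_\omega F_\xi-H_\xi v$. Then*

$$g=w\nabla f+Ae+\zeta,\qquad \zeta=w(\nabla f_\xi-\nabla f)-(\nabla\rho_\xi)v,\qquad \mathbb E\zeta=0.$$

*Proof.* The chain rule gives $\nabla f_\xi=\partial_\lambda F_\xi-A\,\partial_\omega F_\xi$ and $\nabla\rho_\xi=B_\xi-AH_\xi$. Their means are $\nabla f$ and $0$. Substituting them gives $g-Ae=w\nabla f_\xi-(\nabla\rho_\xi)v$. ∎

The vector recursion has increments $\beta e_k$, so summing the identity gives the following.

**Corollary 1.1.** *Suppose that $\rho_\xi\equiv0$ and $F_\xi=F$. Run the vector recursion in (1) at a fixed point $(\lambda,\omega^*(\lambda))$. Then $g_k=\partial_\lambda F-B_{\xi_k}v_k$ satisfies*

$$\frac1N\sum_{k<N}g_k=\nabla f(\lambda)+\frac{A(v_N-v_0)}{\beta N}.$$

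The two products must use the same sample and the same vector $v_k$. The cancellation is lost if we replace $v_k$ by the exact solution of the mean linear system.

## 4 A Fully Single Loop Algorithm with One Sample

Corollary 1.1 leaves a boundary term of order $1/N$. We suppress it in two ways, both instances of the following scheme.

> **Algorithm 1.** Start all states at zero, and write $v_k=u_k^0$. For $k=0,\dots,K-1$:
>
> 1. Draw one sample $\xi_k$, and evaluate all derivatives at $(\lambda_k,\omega_k)$.
> 2. $e_k=w_k\,\partial_\omega F_{\xi_k}-H_{\xi_k}v_k$ and $g_k=w_k\,\partial_\lambda F_{\xi_k}-B_{\xi_k}v_k$.
> 3. $\omega_{k+1}=\omega_k-\tau\,\partial_\omega G_{\xi_k}$.
> 4. $u^i_{k+1}=u^i_k+\beta e_k+\eta\sum_{j=i+1}^r u^j_k$ for $i=0,\dots,r$.
> 5. $d_k=(\Phi g)_k:=\sum_{t\le k}\phi_{kt}g_t$, maintained recursively.
> 6. $\lambda_{k+1}=\lambda_k-\alpha d_k/\|d_k\|$, with $0/0=0$.
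>
> Return one of $\lambda_0,\dots,\lambda_{K-1}$ uniformly at random.

Given $\epsilon\in(0,1/2]$ and an integer $N$, we use

$$\beta=\frac1L,\qquad \tau=\frac1{2LN},\qquad \alpha=\frac\epsilon N,\qquad K=2N\lceil\epsilon^{-2}\rceil.\tag{2}$$

Here $L$ is the smoothness constant and $\kappa$, used below, is the condition number. Both are defined in Section 5.

**Gated variant.** Take $r=0$, and split time into periods $I_j=\{2Nj,\dots,2N(j+1)-1\}$. Set $w_k=1$ on the first half of each period and $w_k=0$ on the second half, during which $v_k$ decays geometrically. Let $d_k=0$ on $I_0$, and $d_k=N^{-1}\sum_{t\in I_j}g_t$ on $I_{j+1}$. This variant stores $\lambda,\omega,v,d$ and one running sum.

**Steady variant of order $r\ge0$.** A period can be viewed as a disguised inner loop, so we also give a variant with constant coefficients. Let $E_\nu$ be the moving average $(E_\nu x)_k=(1-\nu)(E_\nu x)_{k-1}+\nu x_k$, started from zero. Take

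$$w_k=1,\qquad \eta=\frac1{8\kappa(r+1)},\qquad \nu=\frac\eta2\,\epsilon^{1/(r+1)},\qquad \Phi=E_{1/N}E_\nu^{\,r+1}.$$

The extra states push the fluctuations of $e_k$ to high frequencies, where the moving averages remove them. This variant stores $O(r+1)$ vectors.

## 5 Theoretical Analysis

Let $0<\mu\le L$ and $\kappa=L/\mu$. Expectations are assumed to be finite and to commute with the derivatives used.

**Assumption 1** (Outer Function). Each $F_\xi$ and its gradient are $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Inner Function). Each $G_\xi$ is twice continuously differentiable and convex in $\omega$. The maps $H_\xi$ and $B_\xi$ are $L$-Lipschitz and have norm at most $L$. The mean $G$ is $\mu$-strongly convex in $\omega$, and $\|\omega^*(0)\|\le\Delta$.

**Assumption 3** (Noise along the Solutions). For every $\lambda$, each of $\mathbb E\|\rho_\xi\|^2$, $\mathbb E\|\nabla\rho_\xi\|^2$ and $\mathbb E\|\nabla f_\xi-\nabla f\|^2$ is at most $\sigma_*^2$.

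The usual variance bound $\sigma^2$ implies Assumption 3 with $\sigma_*=(1+\kappa)\sigma$. However, $\sigma_*$ can vanish while the sampled Hessians have variance of order one.

In this section and Appendix A, $C$ denotes constants depending only on $L,\mu,\Delta$. We first reduce convergence to the size of the filtered residual $\Phi e$.

**Lemma 2.** *Under Assumptions 1–3, run either variant with (2) and $N\ge\sigma_*^2/\epsilon^2$. For the steady variant, also require $N\ge(r+1)/\nu$. If $|v|_2\le4\kappa$, then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\lambda_k)\|\le C\epsilon+2\kappa\,|\Phi e|_1.$$

**Theorem 3.** *Under Assumptions 1–3, use (2) with $N=\lceil N_0+\sigma_*^2\epsilon^{-2}\rceil$, where*

$$N_0=2\kappa\log(1/\epsilon)\ \text{ (gated)},\qquad N_0=16\kappa(r+1)^2\epsilon^{-1/(r+1)}\ \text{ (steady)}.$$

*Then the output is $C\epsilon$-stationary, with $C$ independent of $r$. Hence the gated variant finds an $\epsilon$-stationary point with*

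$$O\big(\epsilon^{-2}\log(1/\epsilon)+\sigma_*^2\epsilon^{-4}\big)$$

*samples. The steady variant with $r=\lceil\log(1/\epsilon)\rceil$ needs $O(\epsilon^{-2}\log^2(1/\epsilon)+\sigma_*^2\epsilon^{-4})$.*

For the lower bounds, an oracle call at $(\lambda,\omega,v)$ returns the five vectors

$$\partial_\lambda F_\xi,\qquad \partial_\omega F_\xi,\qquad \partial_\omega G_\xi,\qquad H_\xi v,\qquad B_\xi v.$$

The *shared* oracle uses one fresh sample for all five. The *independent* oracle uses five fresh samples. Algorithms may be adaptive and randomized, with unlimited memory and no span restriction.

**Theorem 4.** *There are numerical constants $L_0,\Delta_0,c,\epsilon_0>0$ with the following property. Let $L\ge L_0$, $\Delta\ge\Delta_0$, $\mu\le1/2$, $\sigma_*\in[0,1]$ and $\epsilon\le\epsilon_0$. Suppose that an algorithm makes at most $K$ calls and returns an $\epsilon$-stationary point of every problem, in every dimension, satisfying Assumptions 1–3. Then:*

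*(a) with the shared oracle, $K\ge c\,(\epsilon^{-2}\log(1/\epsilon)+\sigma_*^2\epsilon^{-4})$;*

*(b) with the independent oracle, $K\ge c\,\epsilon^{-4}$, even if $\sigma_*=0$.*

*In the hard problems, every $G_\xi$ is $1/2$-strongly convex in $\omega$.*

The logarithm has a simple source. On the hard problem, the oracle multiplies $A$ by a randomly perturbed version of the requested vector. The algorithm sees the perturbation and can cancel it with another call, but that call is perturbed too. The remainder shrinks only geometrically, and it must shrink to a power of $\epsilon$ before the next descent direction can be identified. The term $\sigma_*^2\epsilon^{-4}$ is a single-level effect, which we include for completeness.

A matrix state avoids the logarithm on these problems.

**Proposition 5.** *Let Assumptions 1–3 hold with $\sigma_*=0$, and let every $G_\xi$ be $\mu$-strongly convex in $\omega$. Use (2) with $N=1$, the matrix recursion in (1) from $\hat A_0=0$, and steps 1, 3 and 6 of Algorithm 1 with $d_k=\partial_\lambda F_{\xi_k}-\hat A_k\partial_\omega F_{\xi_k}$. Then the output is $C\epsilon$-stationary.*

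For $\sigma_*=0$ and strongly convex samples, we obtain the following answer to our question. The upper bound in the first row is noted at the end of Appendix A.

| Access to the samples | Sample complexity |
|---|---|
| Vector products, independent samples | $\Theta(\epsilon^{-4})$ |
| Vector products, shared sample | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ |
| Matrix recursion, shared sample | $O(\epsilon^{-2})$ |

## 6 Example: Quadratic Objective

We report no experiments, but a scalar example can be computed by hand. Fix $\lambda$. Let $F=\omega$ and $G_\xi=\frac12H_\xi(\omega-\lambda)^2$, with $H_\xi$ uniform on $\{1/2,3/2\}$. The hyper-gradient is $1$. With $\beta=2/3$ and $v_0=0$, we always have $0\le v_k\le2$.

- Using the exact vector $v=1$, the average of $N$ estimates has root mean square error $1/(2\sqrt N)$.
- With independent samples, $v_k\ge2/3$ for $k\ge1$. Conditioning on $(v_k)$ shows that the root mean square error is at least $\sqrt{N-1}/(3N)$.
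- With a shared sample, Corollary 1.1 bounds the error by $3/N$ on every sample path.
- Over one gated period, $v_{2N}\le2(2/3)^N$, so the error is at most $3(2/3)^N/N$.

## 7 Conclusion

With a shared sample, the vector state of a fully single loop accumulates past errors and cancels them. Under interpolation it loses a logarithm relative to the deterministic rate, and this loss is unavoidable. Independent samples lose the entire benefit of interpolation.

We have not optimized the dependence on $\kappa$, nor decided whether constant coefficients force the second logarithm. The lower bounds are high dimensional and allow one evaluation per sample. They do not cover methods that evaluate a sample again, as the variance reduction step of FSLA does.

## Appendix A: Proofs for the Upper Bounds

### A.1 Preliminary Results

We have $\|A\|\le\kappa$, so $\omega^*$ is $\kappa$-Lipschitz. The maps $A$ and $\nabla f$ are sums of products of bounded Lipschitz maps, so they are bounded and $C$-Lipschitz. Write $A_k=A(\lambda_k)$, $\nabla_k=\nabla f(\lambda_k)$ and $\delta_k=\omega_k-\omega^*(\lambda_k)$. Let $\mathbb E_k$ condition on the samples before $\xi_k$.

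**Outer step.** Smoothness gives

$$f(\lambda_{k+1})\le f(\lambda_k)-\alpha\|\nabla_k\|+2\alpha\|d_k-\nabla_k\|+C\alpha^2.$$

Since $\alpha K\ge1/\epsilon$ and $\alpha\le\epsilon$, summation yields

$$|\nabla|_1\le C\epsilon+2|d-\nabla|_1.\tag{3}$$

**Inner step.** Let $p=\partial_\omega G_{\xi_k}(\lambda_k,\omega_k)$. Co-coercivity and $\mathbb E\rho_\xi=0$ give $\mathbb E_k\|p-\rho_{\xi_k}\|^2\le L\langle\mathbb E_kp,\delta_k\rangle$. Hence $\mathbb E_k\|p\|^2\le2L\langle\mathbb E_kp,\delta_k\rangle+2\sigma_*^2$. By strong convexity and $\tau\le1/(2L)$,

$$\mathbb E_k\|\delta_k-\tau p\|^2\le(1-\tau\mu)\|\delta_k\|^2+2\tau^2\sigma_*^2.$$

The inner solution moves by at most $\kappa\alpha$. Young's inequality therefore gives

$$\mathbb E\|\delta_{k+1}\|^2\le\Big(1-\frac{\tau\mu}2\Big)\mathbb E\|\delta_k\|^2+3\tau^2\sigma_*^2+\frac{3\kappa^2\alpha^2}{\tau\mu}.$$

Summing, and using $N\ge\sigma_*^2/\epsilon^2$, we get

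$$|\delta|_2^2\le C\big(N/K+\sigma_*^2/N+N^2\alpha^2\big)\le C\epsilon^2.\tag{4}$$

**Vector step.** Since $(I-\beta H_\xi)^2\preceq I-\beta H_\xi$,

$$\mathbb E_k\|(I-\beta H_{\xi_k})v_k\|^2\le q^2\|v_k\|^2,\qquad q=1-\frac1{2\kappa}.\tag{5}$$

### A.2 Proof for Lemma 2

Apply Lemma 1 at $\omega^*(\lambda_k)$, and then move the evaluation point to $\omega_k$. This gives

$$g_k=w_k\nabla_k+A_ke_k+\zeta_k+b_k,$$

where

$$\mathbb E_k\zeta_k=0,\qquad \mathbb E_k\|\zeta_k\|^2\le\sigma_*^2(1+\|v_k\|)^2,\qquad \|b_k\|\le C(1+\|v_k\|)\|\delta_k\|.\tag{6}$$

In both variants the weights are deterministic, and $0\le\phi_{kt}\le\bar\phi_{k-t}$ for a sequence $\bar\phi$ such that

$$\bar\phi_j\le\frac1N,\qquad \sum_j\bar\phi_j\le4,\qquad \sum_jj\bar\phi_j\le8N.$$

Moreover, $\sum_k|1-(\Phi w)_k|\le2N$. For the gated variant, take $\bar\phi_j=1/N$ for $0\le j<4N$ and zero afterwards, and note that $(\Phi w)_k=1$ outside $I_0$. For the steady variant, take the kernel of $\Phi$. It is a convolution of geometric distributions, with maximum at most $1/N$ and mean at most $N+(r+1)/\nu\le2N$. The sum of its tail probabilities $1-(\Phi w)_k$ equals that mean.

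Now decompose

$$\begin{aligned}d_k-\nabla_k={}&((\Phi w)_k-1)\nabla_k+\sum_{t\le k}\phi_{kt}\big[w_t(\nabla_t-\nabla_k)+(A_t-A_k)e_t\big]\\&+(\Phi\zeta)_k+(\Phi b)_k+A_k(\Phi e)_k.\end{aligned}$$

We bound the five terms in $|\cdot|_1$.

1. The first is at most $CN/K\le C\epsilon^2$.
2. We have $\|\lambda_k-\lambda_t\|\le\alpha(k-t)$ and $|e|_1\le L(1+|v|_2)\le C$. The second is thus at most $C\alpha\sum_jj\bar\phi_j\le C\epsilon$.
3. Martingale differences are orthogonal, so $|\Phi\zeta|_2^2\le\sum_j\bar\phi_j^2\,|\zeta|_2^2\le C\sigma_*^2/N\le C\epsilon^2$.
4. By Cauchy–Schwarz and (4), $|\Phi b|_1\le C(1+|v|_2)|\delta|_2\le C\epsilon$.
5. The last is at most $\kappa|\Phi e|_1$.

Substituting in (3) proves the lemma. ∎

### A.3 Proof for Theorem 3

Both choices of $N$ meet the requirements of Lemma 2. It remains to prove that $|v|_2\le4\kappa$ and $|\Phi e|_1\le C\epsilon$.

**Gated variant.** Let $s_k=(\mathbb E\|v_k\|^2)^{1/2}$. By (5), $s_{k+1}\le qs_k+w_k$. Thus $s_k\le2\kappa$ for all $k$, and $s_{2Nj}\le2\kappa q^N\le2\kappa\epsilon$ for all $j$. On $I_0$ we have $\Phi e=0$, and for $k\in I_{j+1}$,

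$$(\Phi e)_k=\frac{v_{2N(j+1)}-v_{2Nj}}{\beta N}.$$

Hence $|\Phi e|_1\le4\kappa L\epsilon$.

**Steady variant.** Let $S$ be the delay $(Sx)_k=x_{k-1}$, with $x_{-1}=0$. Then $E_\eta=\eta(1-(1-\eta)S)^{-1}$. Define

$$P_\eta=(1-S)(1-(1-\eta)S)^{-1}.$$

All these causal filters commute. On the unit circle, $|1-(1-\eta)z|^2=\eta^2+(1-\eta)|1-z|^2$. Extend a sequence by zero after time $K-1$ and apply Parseval's identity on each sample path. This shows that the operator norms for $|\cdot|_2$ satisfy $\|E_\eta\|\le1$ and $\|P_\eta\|\le(1-\eta)^{-1/2}$.

Subtracting consecutive equations of step 4 gives

$$u^i_{k+1}-(1-\eta)u^i_k=u^{i-1}_{k+1}-u^{i-1}_k.$$

Thus $u^i=P_\eta^iv$. Since $r\eta\le1/8$, we have $|u^i|_2\le2|v|_2$ for $i\le r$. Put $v^+_k=v_{k+1}$. By (5),

$$|v^+|_2\le(q+2r\eta)|v|_2+1\le\Big(1-\frac1{4\kappa}\Big)|v|_2+1.$$

These norms are finite, and $|v|_2\le|v^+|_2$ because $v_0=0$. Therefore $|v|_2\le|v^+|_2\le4\kappa$.

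The equation for $i=r$ reads $\beta e=(1-S)P_\eta^rv^+$. We also have

$$E_\nu(1-S)=\nu P_\nu,\qquad E_\nu P_\eta=\frac\nu\eta P_\nu E_\eta,\qquad \|P_\nu\|\le2.$$

It follows that

$$|\Phi e|_2\le\frac{2\nu}\beta\Big(\frac{2\nu}\eta\Big)^r4\kappa=4\kappa L\eta\,\epsilon\le L\epsilon.$$

Replacing $\epsilon$ by a constant multiple gives the stated complexities. ∎

### A.4 Proof for Proposition 5

Since $\sigma_*=0$, almost surely $\|B_{\xi_k}-A_kH_{\xi_k}\|\le C\|\delta_k\|$. Moreover,

$$\hat A_{k+1}-A_k=(\hat A_k-A_k)(I-\beta H_{\xi_k})+\beta(B_{\xi_k}-A_kH_{\xi_k}).$$

Hence $a_k=\|\hat A_k-A_k\|$ satisfies $a_{k+1}\le(1-1/\kappa)a_k+C(\|\delta_k\|+\alpha)$. Summing and using (4) gives $|a|_1\le C\epsilon$. Finally, $\|d_k-\nabla_k\|\le C(a_k+\|\delta_k\|)$, so (3) applies. ∎

**Remark.** With independent samples, $g-Ae-w\nabla f$ at the inner solution is still centered, and its norm is at most $C(1+\|v\|)$. Thus (6) and Theorem 3 hold with $\sigma_*+C$ in place of $\sigma_*$. This gives the $O(\epsilon^{-4})$ bound in the table.

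## Appendix B: A Shielded Chain Function

From now on, all constants are numerical. We construct a chain in which direction $j+1$ becomes visible only after direction $j$ has been found to within a constant angle.

Fix three smooth scalar functions:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/2]$, and equals $0$ on $[1,\infty)$.
- $Y$ is nondecreasing, vanishes on $(-\infty,-2]$, is constant on $[3,\infty)$, and has $Y'\ge3$ on $[-1,2]$. Thus $Y'(t)-t\ge1$ for all $t\le2$.
- $\psi$ is convex on $[0,\infty)$, equals $t^2/2$ on $[0,1]$, and is affine on $[2,\infty)$.

Put $V=(1-\chi)Y$. For $a\in\mathbb R^T$ and $s\ge0$, define

$$\Gamma_j=\chi\Big(\sum_{i<j}\chi(a_i/2)\Big),\qquad P=\sum_{j=1}^T\Gamma_j\,\chi(a_j)Y(a_j),\qquad Z=s-\sum_{i=1}^Ta_i^2\big(1-\chi(2a_i)\big),$$

$$J=\sum_{i=1}^TV(a_i)+\chi(Z/D)P,\qquad \Psi(a,s)=R^2\psi(\sqrt s/R)-\chi(\sqrt s/R)\,J.$$

For $U=(u_1,\dots,u_T)\in\mathbb R^{m\times T}$, let $h_U(x)=\Psi(U^\top x,\|x\|^2)$. Below, $a=U^\top x$ and $s=\|x\|^2$. Call $x$ **$j$-blocked** if either $\|x\|\ge R$, or both of the following hold:

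- $a_i\le1/4$ for all $i>j$;
- $a_j\le1$ or $Z\ge D$.

**Lemma 6.** *There are a numerical $D\ge1$ and a choice $R=\Theta(\sqrt T)$ such that:*

*(a) If $U^\top U=I$, then $\|\nabla h_U\|\le C\sqrt T$, $\|\nabla^2h_U\|\le C$, and $-CT\le\inf h_U\le h_U(0)\le0$.*

*(b) If $U^\top U=I$, then $\|\nabla h_U(x)\|\ge1$ whenever $a_T<2$ or $\|x\|\ge R/2$.*

*(c) For any $U$, at a $j$-blocked point, $\partial_{a_i}\Psi=0$ for $i>j$ and $|\partial_{a_j}\Psi|\le C$.*

*Proof.* (a) A nonnegative function $Q$ with $\|\nabla^2Q\|\le\ell$ satisfies $\|\nabla Q\|^2\le2\ell Q$. The first two derivatives of $\chi(Q)$ are therefore bounded in terms of $\ell$ alone. This applies to each $\Gamma_j$.

The $j$th term of $P$ vanishes, with all its derivatives, outside the set $\{a_j<1,\ a_i>1\text{ for all }i<j\}$. These sets are disjoint. So $P$ and its first two derivatives are bounded independently of $T$.

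Let $x^\perp=x-UU^\top x$. Then

$$Z=\|x^\perp\|^2+\sum_ia_i^2\chi(2a_i)\tag{7}$$

is nonnegative and has a bounded Hessian in $x$. Hence $\chi(Z/D)P$ has bounded Hessian and gradient of norm at most some $C_1$, uniformly in $D\ge1$. Set $D=2(C_1+1)^2$.

We now have $0\le J\le CT$, $\|\nabla J\|\le C_2\sqrt T$ and $\|\nabla^2J\|\le C$. Set $R=2(C_2+1)\sqrt T$. The product rule gives (a).

(b) If $\|x\|\ge R/2$, the radial derivative of $h_U$ is at least $R/2-C_2\sqrt T\ge1$, because $\chi'\le0\le J$.

Otherwise, near $x$ we have $h_U=h_0-\chi(Z/D)P$, where $h_0=\frac12\|x\|^2-\sum_iV(a_i)$. If $\|\nabla h_0\|\ge C_1+1$, we are done. If not, (7) and the vanishing of $V'$ on $(-\infty,1/2]$ give $Z\le\|\nabla h_0\|^2<D/2$. So $\chi(Z/D)=1$ near $x$.

Let $j$ be the first index with $a_j<2$. Then $\Gamma_j=1$, and every $\Gamma_l$ is nondecreasing in $a_j$. Therefore

$$-\langle u_j,\nabla h_U(x)\rangle\ge-a_j+V'(a_j)+(\chi Y)'(a_j)=Y'(a_j)-a_j\ge1.$$

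(c) If $\|x\|\ge R$, then $\Psi$ does not depend on $a$. Otherwise use

$$\partial_{a_i}J=V'(a_i)+\chi(Z/D)\,\partial_{a_i}P+D^{-1}\chi'(Z/D)\,P\,\partial_{a_i}Z.$$

For $i>j$, the bound $a_i\le1/4$ gives $V'(a_i)=\partial_{a_i}Z=0$. The middle term vanishes if $Z\ge D$. It also vanishes if $a_j\le1$, since then all terms of $P$ beyond the $j$th vanish with their derivatives.

For $i=j$, the first two terms are bounded. The third is zero if $Z\ge D$, and is bounded if $a_j\le1$. ∎

## Appendix C: Proof for Theorem 4

Let $\gamma=8\epsilon$ and $T=\lfloor\gamma^{-2}\rfloor$. We consider $T-1$ phases of $N$ calls each, with $N$ chosen below, and put $K'=(T-1)N$. We keep these numbers fixed and let $m\to\infty$. All $o(1)$ terms are uniform over algorithms. An event is *likely* if it has probability $1-o(1)$.

### C.1 The Hard Problems

Let $M=[U,W]$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. The block $U$ has $T$ columns, and $W$ has either $m$ or $K'$ columns. By standard Gaussian matrix bounds, it is likely that $\|M\|\le3$ and that $U$ is within $o(1)$ of a matrix $\tilde U$ with orthonormal columns.

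The function $\Psi$ is smooth, does not depend on $m$, and does not depend on $a$ when $s\ge R^2$. So on this event $h_U-h_{\tilde U}$ and its first two derivatives are uniformly $o(1)$. Define

$$f(\lambda)=\gamma^2h_U(x),\quad x=\lambda/\gamma,\qquad\text{so that}\qquad \nabla f=\gamma U\Psi_a+2\Psi_s\lambda.$$

Here $\Psi_a$ and $\Psi_s$ are the partial derivatives of $\Psi$. By Lemma 6, the quantities $|f(0)|$, $f(0)-\inf f$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are bounded by numerical constants. Also,

$$\|\nabla f(\lambda)\|\ge\gamma/2\quad\text{whenever $x$ is $j$-blocked for some }j<T.\tag{8}$$

Let $\Lambda$ be a square matrix of order $m+1$ with independent $\mathcal N(0,1/m)$ entries. Put $H_\xi=I+(\Lambda+\Lambda^\top)/12$, replaced by $I$ if $\|\Lambda\|>3$. Then $\mathbb EH_\xi=I$ and $\frac12I\preceq H_\xi\preceq\frac32I$.

It is likely that no replacement occurs during the run, so we analyze the run without replacements. For a unit vector $v$, the vector $(\Lambda+\Lambda^\top)v$ is Gaussian with covariance $\frac2m(I+vv^\top)$. Thus

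$$H_\xi v\overset d=(1+c_0t)v+c_0\mathsf g,\qquad c_0=\sqrt2/12>1/9,\tag{9}$$

where $t\sim\mathcal N(0,1/m)$ and $\mathsf g\sim\mathcal N(0,I/m)$ are independent.

We use three problems. In the first two, $F_\xi(\lambda,\omega)$ is the first coordinate of $\omega\in\mathbb R^{1+m}$, and

$$G_\xi=\tfrac12(\omega-\omega^*(\lambda))^\top H_\xi(\omega-\omega^*(\lambda)),\qquad\text{so that}\qquad B_\xi=-(\nabla\omega^*)H_\xi.$$

- **Problem I** (shared oracle): $\omega^*(\lambda)=(f(\lambda),W^\top\lambda)$, where $W$ has $m$ columns.
- **Problem II** (independent oracle): $\omega^*(\lambda)=(f(\lambda),\lambda)$.
- **Problem III** (shared oracle): $G_\xi=\omega^2/2$ and $F_\xi=f(\lambda)+\sigma_*\langle\mathsf g,\lambda\rangle$, with $\mathsf g\sim\mathcal N(0,I_m/m)$. We replace $\mathsf g$ by zero if $\|\mathsf g\|>2$, and again it is likely that this never happens.

Each problem has hyper-objective $f$. On the likely event above, each satisfies Assumptions 1–3 with numerical $L_0$ and $\Delta_0$. Problems I and II do so with $\sigma_*=0$.

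### C.2 Reduction to Products with $M$

By linearity, we may assume that all queried vectors $v$ have unit norm. We claim that call $k$ can be answered using randomness independent of $M$, the product $M^\top x_k$, and then one product $My_k$, where

$$y_k=(\gamma c_k\Psi_a,\ z_k)\tag{10}$$

for a scalar $c_k$ and a vector $z_k$. The first product determines $f(\lambda_k)$, $\omega^*(\lambda_k)$, $\Psi_a$ and $\Psi_s$. This leaves only $B_\xi v$ in Problems I and II, and $\partial_\lambda F_\xi$ in Problem III.

- In Problem I, let $(c_k,z_k)=H_\xi v$. Then $B_\xi v=-My_k-2c_k\Psi_s\lambda_k$.
- In Problem II, the sample in $B_\xi v$ is used nowhere else, so we may generate its product $H_\xi v$ by (9). Let $W$ have $K'$ columns, and use column $k$ as the last $m$ coordinates of $\mathsf g$. Let $c_k$ be the first coordinate of (9), and let $z_k=c_0\mathbf e_k$, where $\mathbf e_k$ is a coordinate vector. Then $B_\xi v$ equals $-My_k$ plus known vectors.
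- In Problem III, let $W$ have $K'$ columns, and use column $k$ as $\mathsf g$. With $c_k=1$ and $z_k=\sigma_*\mathbf e_k$, we get $\partial_\lambda F_\xi=My_k+2\Psi_s\lambda_k$.

In all cases it is likely that $|c_k|\le2$ for every $k$. In Problem I, the vector $\mathsf g$ in (9) is fresh, and its projection on any previously determined subspace of bounded dimension is likely $o(1)$. It is therefore likely that

$$\|z_k\|\le2,\qquad \operatorname{dist}\big(z_k,\operatorname{span}\{z_l:l<k\}\big)\ge1/9\qquad\text{for all }k.\tag{11}$$

For the analysis, before each phase $j\ge2$ we also perform the products $M\mathbf e_{j-1}=u_{j-1}$ and $M^\top u_{j-1}$. At any time, let $\mathcal X$ be the span of the vectors multiplied by $M^\top$, and $\mathcal Y$ the span of those multiplied by $M$. Write $\Pi$ for orthogonal projections.

Condition on the products so far and on the auxiliary randomness. Then $\Pi_{\mathcal X^\perp}M\Pi_{\mathcal Y^\perp}$ is distributed as the same compression of an independent copy of $M$. This follows by induction: in suitable orthonormal bases, a new product reveals at most one row or column of the remaining Gaussian block.

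Build an orthonormal basis of $\mathcal X$ in chronological order. For a basis vector $\hat x$, let $\mathcal Y(\hat x)$ be the space $\mathcal Y$ at the time $\hat x$ is added. For each $i$, the variable $\hat x^\top M\Pi_{\mathcal Y(\hat x)^\perp}\mathbf e_i$ is conditionally a centered Gaussian with variance at most $1/m$. A union bound shows that it is likely that

$$|\hat x^\top M\Pi_{\mathcal Y(\hat x)^\perp}\mathbf e_i|\le m^{-1/4}\qquad\text{for all }\hat x\text{ and all }i\le T+K'.\tag{12}$$

### C.3 Each Phase Reveals at Most One Direction

Choose $N=\lfloor\frac14\log(1/\gamma)\rfloor$ in Problem I. In the other two problems choose $N=\lfloor c'\varsigma^2/\gamma^2\rfloor$, where $c'$ is a small numerical constant, $\varsigma=c_0$ in Problem II, and $\varsigma=\sigma_*$ in Problem III.

**Lemma 7.** *Let $\epsilon_0$ and $c'$ be small enough, and let $m$ be large. On the intersection of the likely events above, every query in phase $j$ is $j$-blocked.*

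*Proof.* We use induction over the queries. Let $x$ be a query in phase $j$, and assume the claim for all earlier queries. We may suppose that $\|x\|<R$. Consider $\mathcal X$ and $\mathcal Y$ just after the product $M^\top x$.

By Lemma 6(c), all generators of $\mathcal Y$ vanish in coordinates $j+1,\dots,T$. Coordinate $j$ is nonzero only for generators (10) from the current phase, where it is at most $C\gamma$ in absolute value.

*Step 1: later directions.* For $j<i\le T$, we have $\mathbf e_i\perp\mathcal Y$. Hence (12) gives $\|\Pi_{\mathcal X}u_i\|=o(1)$. Since $x\in\mathcal X$ and $\|x\|<R$, we get $a_i\le1/4$.

*Step 2: exposure of coordinate $j$.* Let $\pi=\|\Pi_{\mathcal Y}\mathbf e_j\|$. Write a unit vector in $\mathcal Y$ as $y_{\rm old}+\sum_l\theta_ly_l$. Here $l$ runs over the earlier calls of this phase, and $y_{\rm old}$ is spanned by the generators preceding them. Its $j$th coordinate is at most $C\gamma\sum_l|\theta_l|$. Its last block $z_{\rm old}+\sum_l\theta_lz_l$ has norm at most one.

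In Problem I, project that block on the Gram–Schmidt direction of $z_l$. By (11),

$$|\theta_l|/9\le1+2\sum_{l'>l}|\theta_{l'}|.$$

So $1+2\sum_{l'\ge l}|\theta_{l'}|$ grows by a factor of at most $19$ when $l$ decreases by one. This gives $\pi\le C\gamma19^N$.

In Problems II and III, the vectors $z_l$ are orthogonal with norm $\varsigma$. Thus $\sum_l\theta_l^2\le\varsigma^{-2}$, and $\pi\le C\gamma\sqrt N/\varsigma$.

*Step 3: overlap with $u_j$.* For each basis vector $\hat x$ of $\mathcal X$, (12) gives

$$|\hat x^\top u_j|\le3\|\Pi_{\mathcal Y(\hat x)}\mathbf e_j\|+o(1).$$

The projection vanishes unless $\hat x$ comes from a query of the current phase. In Problem I we conclude that

$$\|\Pi_{\mathcal X}u_j\|\le3\sqrt N\pi+o(1)\le C\gamma^{1/4}\sqrt{\log(1/\gamma)}+o(1),$$

where we used $\log19<3$.

In Problems II and III, (12) covers all columns of $M$. Since $\mathcal Y(\hat x)\subseteq\mathcal Y$, it gives $\|\Pi_{\mathcal X}M\Pi_{\mathcal Y^\perp}\|=o(1)$. Hence

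$$\|\Pi_{\mathcal X}u_j\|\le3\pi+o(1)\le C\sqrt{c'}+o(1).$$

For small numerical $\epsilon_0$ and $c'$, all three problems therefore satisfy

$$\|\Pi_{\mathcal X}u_j\|\le(D+2)^{-1/2}.\tag{13}$$

*Step 4: the shield.* If $a_j\le1$, Step 1 already shows that $x$ is $j$-blocked. Suppose that $a_j>1$. The vector $x'=x-\sum_{i<j}a_iu_i$ lies in $\mathcal X$. As $U$ is nearly orthonormal,

$$\langle x',u_j\rangle=a_j+o(1),\qquad \|x'\|^2=\|x\|^2-\sum_{i<j}a_i^2+o(1).$$

By (13), $\|x'\|^2\ge(D+2)a_j^2-o(1)$. By Step 1, the terms with $i>j$ in the sum defining $Z$ vanish. Thus

$$Z\ge\|x\|^2-\sum_{i\le j}a_i^2\ge(D+1)a_j^2-o(1)\ge D.$$

So $x$ is $j$-blocked. ∎

### C.4 Completing the Proof

Suppose that an algorithm makes fewer than $K'$ calls. Treat its output as one more query, and pad the run to $K'$ queries. By Lemma 7 and (8), it is likely that the problem satisfies the assumptions and that the output has gradient norm at least $\gamma/2=4\epsilon$.

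Averaging over the random problem, we find a fixed admissible problem on which this happens with probability at least $1/2$. On that problem $\mathbb E\|\nabla f(\hat\lambda)\|\ge2\epsilon$. A successful algorithm therefore needs $K\ge(T-1)N$.

Problem I gives $\Omega(\epsilon^{-2}\log(1/\epsilon))$. Problem III gives $\Omega(\sigma_*^2\epsilon^{-4})$ when its $N$ is positive. When that $N$ is zero, $\sigma_*^2\epsilon^{-4}=O(\epsilon^{-2})$, which Problem I already covers. Together these prove (a). Problem II proves (b). ∎
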